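# Optimal Multi-Policy Evaluation without Similarity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodes from one behavior policy can be shared to evaluate $K$ target policies without bias. Liu, Chen and Zhang proved that a particular shared policy beats on-policy evaluation when the targets satisfy a similarity condition at every state and time. We drop that condition and determine the optimum. For any finite MDP and any targets, we characterize the variances achievable by unbiased per-episode estimators, and we attain them within a factor $1+\epsilon$ on all targets at once. The running time is polynomial in $1/\epsilon$ and the numbers of states, actions and targets, times $T^{O(\log\log(K/\epsilon))}$ for horizon $T$. We also give a closed-form policy whose total variance is within a factor $K/(2\sqrt K-1)$ of the optimum at every horizon. The best Markov behavior policy can lose a factor exponential in $T$, even for two targets.

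## 1 Introduction

We study how to estimate the expected returns of $K$ target policies from one stream of episodes. The task arises when choosing among checkpoints or hyperparameter settings in reinforcement learning (RL). Interaction is the scarce resource, and giving every candidate its own episodes multiplies the cost by $K$.

A model fitted to offline data is cheap, but its predictions inherit its errors. A safer use of the model is to let it choose which episodes to collect, while keeping the estimates unbiased whether or not the model is right.

Liu, Chen and Zhang (2025a) use offline knowledge in this way. They combine a Markov behavior policy $\hat\mu$ with per-decision importance sampling (PDIS). They prove that $n$ episodes of $\hat\mu$ are at least as accurate as $n$ on-policy episodes divided among the targets (their Theorem 3), or even $n$ on-policy episodes for each target (their Theorem 4). Both theorems require a similarity inequality at every state and time. These inequalities are only sufficient, and $\hat\mu$ is optimal only for one step followed by on-policy sampling. This leaves open how much sharing a given set of policies permits, and how to obtain it.

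The difficulty is that an optimal behavior policy must remember how likely its past actions were under each target. A grid over these $K$ likelihoods has size exponential in $K$. We avoid the grid by combining the $K$ single-policy solutions and then improving the result. Each improvement takes the square root of the approximation factor, and near the optimum it squares the error. Neither rate depends on the horizon.

Statistically, we replace the similarity condition by a sharp threshold that accounts for all behavior policies and all unbiased per-episode estimators (Theorems 1 and 4). The comparison at equal total sample size then needs no condition (Theorem 3).

Computationally, we reach this threshold within a factor $1+\epsilon$ on every target (Theorem 4). A single improvement already gives a closed-form policy with a guarantee against the global optimum (Theorem 2).

## 2 Related Work

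**Multiple target policies.** The closest work is Liu, Chen and Zhang (2025a). *Our guarantee needs no similarity, and its benchmark includes their method.* Dann, Ghavamzadeh and Marinov (2023), Chen, Pacchiano and Paschalidis (2025), and Russo and Pacchiano (2025) study high-confidence evaluation in unknown MDPs. They pool transitions across episodes and do not require unbiasedness, so their results and ours do not imply one another.

**A single target policy.** Hanna et al. (2017), Liu and Zhang (2024), and Chen et al. (2026) design behavior policies for one target. Mukherjee, Hanna and Nowak (2022) give a square-root allocation recursion on trees. Liu, Chen and Zhang (2025b) jointly optimize the behavior policy and baseline, and their solution is our starting point. Our estimator is the doubly robust estimator of Jiang and Li (2016), whose variance bound for tree MDPs we adapt in Theorem 1. *With several targets, the optimum is no longer Markov.*

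**Multiple expectations.** Hesterberg (1995) and Owen and Zhou (2000) developed defensive mixtures, and Theorem 3 is a sequential application of their idea. Demange-Chryst, Bachoc and Morio (2022) share an importance sample among several integrals. Beh and Morio (2026) characterize the optimal density for general convex criteria by duality. Our threshold is a sequential counterpart of their dual formula. *In RL only the actions can be chosen, so their optimal density is generally not realizable.*

**Improving an approximation.** Sinclair and Jerrum (1989) turn coarse approximate counts into accurate ones. Our algorithm pursues the same aim with nested rollouts (Yan et al. 2004), value-guided simulation (Kollman et al. 1999), and multiplicative weights (Arora, Hazan and Kale 2012). For entropy-regularized control, Grill et al. (2019) exploit smoothness in recursive planning, and Cen et al. (2022) prove local quadratic convergence of policy iteration. *Our improvement bound is global and independent of the horizon.*

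## 3 Background

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$ and horizon $T$. The initial state has law $p_0$, the next state has law $p_{t+1}(\cdot\mid S_t,A_t)$, and $R_{t+1}=r_t(S_t,A_t,S_{t+1})$. This includes the model of Liu, Chen and Zhang (2025a).

The targets $\pi^{(1)},\dots,\pi^{(K)}$ are Markov. Target $k$ has expected return $J_k$, return variance $\sigma_k^2$, and value functions $v_{k,t},q_{k,t}$, with $v_{k,T}=0$. Define
$$
\Delta_{k,t}=R_{t+1}+v_{k,t+1}(S_{t+1})-q_{k,t}(S_t,A_t),\qquad
\nu_{k,t}(s,a)=\mathbb E[\Delta_{k,t}^2\mid S_t=s,A_t=a].
$$

A history is $h=(s_0,a_0,\dots,s_t)$, and $H_t$ is the random history at time $t$. Let $P(h)$ be the product of the initial and transition probabilities in $h$. A behavior policy $\mu$ may depend on the history. We write $x_\mu(h)$ and $x_\mu(h,a)$ for the products of its action probabilities along $h$ and $(h,a)$, and $\Pi_k$ for the same products under $\pi^{(k)}$. The policy $\mu$ *covers* the targets if $x_\mu(h,a)=0$ implies $\Pi_k(h,a)=0$ for all $k$.

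A *scheme* consists of a behavior policy and statistics $G_1,\dots,G_K$ of one episode, which are then averaged over episodes. It may use private coins and may be tailored to the MDP. It is *unbiased* if $\mathbb EG_k$ equals the expected return of $\pi^{(k)}$ for every $k$, even when $p_0,\dots,p_T$ are replaced by arbitrary other laws. Our schemes use
$$
G_k^{\rm DR}=v_{k,0}(S_0)+\sum_{t=0}^{T-1}\frac{\Pi_k(H_t,A_t)}{x_\mu(H_t,A_t)}\,\Delta_{k,t}. \tag{1}
$$

For comparison, let $\hat q_{k,t}(s,a)$ be the second moment of the on-policy return from $(s,a)$. Liu, Chen and Zhang (2025a) use $\hat\mu_t(a|s)\propto(\sum_k\pi_t^{(k)}(a|s)^2\hat q_{k,t}(s,a))^{1/2}$. Their Theorem 4 gives PDIS variance at most $\sigma_k^2$ for every $k$, provided that for all $k,t,s$,
$$
\sqrt{\overline\eta_t/\underline\eta_t}\,\Big(\sum_a\pi_t^{(k)}(a|s)\sqrt{\hat q_{k,t}(s,a)}\Big)^2\le\sum_a\pi_t^{(k)}(a|s)\hat q_{k,t}(s,a). \tag{2}
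$$
Here $\overline\eta_t$ and $\underline\eta_t$ are the extreme ratios of $(\pi_t^{(k)})^2\hat q_{k,t}$ to its average over $k$.

We set $0/0=0\cdot\infty=0$ and $c/0=\infty$ for $c>0$. A distribution proportional to the zero function is uniform. Running times count arithmetic operations, elementary functions and random draws at unit cost, and $\log$ has base two.

## 4 Variance Reduction in Statistics

We first study an allocation problem with no reference to RL. Take a finite tree with root $o$. Each leaf $z$ has a cost $c(z)\ge0$. Each internal node $u$ is either a *decision node* or a *sum node*. Sums over $u'$ below range over the children of $u$.

An *allocation* $\mu$ chooses a distribution $\mu(\cdot|u)$ on the children of each decision node. At a sum node, we put $\mu(u'|u)=1$ for every child. The *weight* $x_\mu(u)$ is the product of these numbers on the path to $u$. The goal is to minimize
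$$
\sum_z c(z)/x_\mu(z).
$$
Let $W^\mu(u)$ be this objective for the subtree rooted at $u$. Thus $W^\mu=c$ on leaves, and $W^\mu(u)=\sum_{u'}W^\mu(u')/\mu(u'|u)$ elsewhere.

The weight functions are exactly the nonnegative $x$ with $x(o)=1$, with $x(u)=\sum_{u'}x(u')$ at decision nodes, and with $x(u')=x(u)$ at sum nodes. This is the sequence form of von Stengel (1996). In particular, a convex combination of weight functions is a weight function.

For a nonnegative function $W$ on nodes, define
$$
\mathcal BW(u)=\begin{cases}
c(u)&u\text{ a leaf},\\
\sum_{u'}W(u')&u\text{ a sum node},\\
\big(\sum_{u'}\sqrt{W(u')}\big)^2&u\text{ a decision node}.
\end{cases}
$$
Let $W^*$ be the solution of $W^*=\mathcal BW^*$. The *greedy allocation* for $W$ has $\mu(u'|u)\propto\sqrt{W(u')}$ at decision nodes. Proofs for this section and the next two appear in Appendix A.

**Lemma 1.** *Every allocation satisfies $\mathcal BW^\mu\le W^\mu$. Every $W$ with $\mathcal BW\le W$ satisfies $W\ge W^*$. The greedy allocation for $W^*$ has $W^\mu=W^*$ and is therefore optimal.*

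Our trees will be exponentially large, so we cannot tabulate $W^*$. Call $W$ a *$\kappa$-certificate* if $W=c$ on leaves and
$$
\mathcal BW\le W\le\kappa W^*
$$
at all nodes. When the cost combines $K$ estimation problems, their separate solutions supply a certificate.

**Lemma 2.** *Let $c=\sum_{k=1}^K\lambda_kc_k$ with $\lambda_k,c_k\ge0$, and let $W_k^*$ be the optimum for $c_k$. The function equal to $c$ on leaves and to $\big(\sum_k\sqrt{\lambda_kW_k^*}\big)^2$ on internal nodes is a $K$-certificate.*

A greedy allocation can make an error at every decision node. The next lemma shows that these errors do not compound.

**Lemma 3.** *If $\mu$ is greedy for a $\kappa$-certificate, then $W^\mu$ is a $\phi(\kappa)$-certificate, where*
$$
\phi(\kappa)=\frac{\kappa}{2\sqrt\kappa-1}\le\min\Big\{\sqrt\kappa,\ 1+\frac{(\kappa-1)^2}{4}\Big\}.
$$
*No constant smaller than $\phi(\kappa)$ works on all trees.*

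Hence $O(\log\log(K/\xi))$ improvements turn a factor $K$ into $1+\xi$. They can be carried out by simulation, only at the nodes where they are needed.

**Lemma 4.** *Suppose the tree has depth at most $L$ and at most two children per node, and that we can evaluate a $K$-certificate at any node. For $0<\xi\le1/4$, there is a random allocation $\mu$ such that $W^\mu\le(1+\xi)W^*$ with probability at least $1-\xi^2/(K+1)$. Each probability $\mu(u'|u)$ can be computed exactly, on demand, using*
$$
(K/\xi)^{O(1)}L^{O(\log\log(K/\xi))}
$$
*certificate evaluations and other operations.*

## 5 Variance Reduction in Reinforcement Learning

We now express multi-policy evaluation as such a tree.

- The root $o$ is a sum node. Its children are the initial states and one leaf of cost $c_k=\mathbb V(v_{k,0}(S_0))$.
- A history $h$ at time $t<T$ is a decision node with children $(h,a)$.
- A pair $(h,a)$ is a sum node. Its children are the histories $(h,a,s')$, if $t<T-1$, and one leaf of cost $c_k=P(h)\Pi_k(h,a)^2\nu_{k,t}(s_t,a)$.

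Allocations on this tree are behavior policies. The objective for $c_k$ is
$$
V_k(\mu)=\mathbb V(v_{k,0}(S_0))+\sum_{t=0}^{T-1}\sum_{h_t,a}\frac{P(h_t)\Pi_k(h_t,a)^2\nu_{k,t}(s_t,a)}{x_\mu(h_t,a)}. \tag{3}
$$

**Theorem 1 (Unbiasedness).** *If $\mu$ covers the targets, then (1) is unbiased and has variance $V_k(\mu)$. Conversely, every unbiased scheme has $\mathbb V(G_k)\ge V_k(\mu)$ for all $k$, where $x_\mu$ is its weight function averaged over its coins. The same lower bound holds for PDIS with $\mu=\hat\mu$.*

Thus no estimator improves on (1), and only the behavior policy remains to be chosen. Coverage costs arbitrarily little: mixing any weight function with a fraction $\xi$ of the uniform policy's weights multiplies each $V_k$ by at most $1/(1-\xi)$.

For one target, the optimum is given by the recursion of Liu, Chen and Zhang (2025b). Set $\tilde q_{k,T-1}=\nu_{k,T-1}$ and
$$
\tilde q_{k,t}(s,a)=\nu_{k,t}(s,a)+\sum_{s'}p_{t+1}(s'|s,a)\Big(\sum_{a'}\pi^{(k)}_{t+1}(a'|s')\sqrt{\tilde q_{k,t+1}(s',a')}\Big)^2.
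$$
Substitution into $W_k^*=\mathcal BW_k^*$ gives
$$
W_k^*(h,a)=P(h)\Pi_k(h,a)^2\,\tilde q_{k,t}(s_t,a). \tag{4}
$$
For $\lambda\in\mathbb R_+^K$, let $W_\lambda^*$ be the optimum for the cost $\sum_k\lambda_kc_k$.

**Theorem 2 (Behavior Policy Design).** *The minimum of $\sum_k\lambda_kV_k(\mu)$ over all behavior policies is $W_\lambda^*(o)$. It is attained by $\mu(a|h)\propto\sqrt{W_\lambda^*(h,a)}$. The closed-form policy*
$$
\mu^0(a|h)\propto\sum_k\Pi_k(h)\,\pi_t^{(k)}(a|s_t)\sqrt{\lambda_k\tilde q_{k,t}(s_t,a)} \tag{5}
$$
*satisfies*
$$
\sum_k\lambda_kV_k(\mu^0)\le\frac{K}{2\sqrt K-1}\,W_\lambda^*(o).
$$

Like $\hat\mu$, policy (5) needs one state-action function per target. It also keeps the $K$ running products $\Pi_k(h)$. At every horizon, its factor is below $1.1$ for two targets and below $1.9$ for ten.

We next turn to guarantees for each target separately, starting with the comparison at equal total sample size.

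**Theorem 3 (Variance Reduction with Same Sample Sizes).** *Let $n=\sum_kn_k$ with all $n_k\ge1$, and let $x_\mu=\sum_k(n_k/n)\Pi_k$. For every $k$, the average of (1) over $n$ episodes of $\mu$ is unbiased and has variance at most $\sigma_k^2/n_k$.*

To find the best possible guarantee, fix reference variances $b_1,\dots,b_K>0$ and define
$$
\gamma(b)=\max\Big\{W_\lambda^*(o):\ \lambda\ge0,\ \sum_k\lambda_kb_k=1\Big\}. \tag{6}
$$
The maximum exists by continuity and compactness. The following is our main result.

**Theorem 4 (Optimal Variance Reduction).** *Consider any MDP, any targets and any $b>0$.*

1. *Every unbiased scheme has $\mathbb V(G_k)\ge\gamma(b)\,b_k$ for some $k$. So does PDIS with $\hat\mu$.*
2. *For $0<\epsilon\le1/4$, Algorithm 1 is an unbiased scheme with*
$$
\mathbb V(G_k)\le(1+\epsilon)\,\gamma(b)\,b_k\qquad\text{for all }k.
$$
*Its preprocessing, and each episode, take time*
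$$
\operatorname{poly}(|\mathcal S|,|\mathcal A|,K,1/\epsilon)\cdot T^{O(\log\log(K/\epsilon))}.
$$

These variances include the algorithm's own coins. In particular, whenever any unbiased scheme achieves the variances $b$, Algorithm 1 achieves $(1+\epsilon)b$.

Now take $b_k=\sigma_k^2$ and write $\gamma=\gamma(b)$. (A target with $\sigma_k^2=0$ has $c_k=0$ and can be left out of the design.) To match $n$ on-policy episodes for each target, $\gamma n$ shared episodes are necessary and $\lceil(1+\epsilon)\gamma n\rceil$ suffice. So $n$ shared episodes can replace $nK$ on-policy episodes if $\gamma<1$, and cannot if $\gamma>1$. By part 1, condition (2) implies $\gamma\le1$, and Theorem 3 implies $\gamma\le K$ on every instance.

In the algorithm, $x^{(k)}$ is the weight function of the greedy allocation for $W_k^*$, and $x^{(0)}$ is that of the uniform policy. Each node is first expanded into a balanced binary tree of nodes of the same type.

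> **Algorithm 1: Optimal multi-policy evaluation**
>
> **Input:** an MDP model, the targets, $b$ and $\epsilon$.
>
> 1. Compute $v_k,q_k,\tilde q_k$ and $g=\max_kW_k^*(o)/b_k$. If $g=0$, return the uniform policy with (1).
> 2. Set $\xi=\epsilon/6$, $M=(K+1)g/\xi$ and $I=\lceil(K+1)\ln(K+1)/\xi^3\rceil$.
> 3. For $i=1,\dots,I$:
>    - Form the distribution $w_{ik}\propto\prod_{j<i}(1+\xi Y_{jk}/M)$ over $k$, and set $\lambda_k=w_{ik}/b_k$.
>    - Apply Lemma 4 to the certificate of Lemma 2, with fresh coins. Call the resulting weight function $x_i$.
>    - Set $\bar x_i=(1-\xi)x_i+\frac{\xi}{K+1}\sum_{k=0}^Kx^{(k)}$.
>    - For each $k$, draw a leaf $z$ with probability $c_k(z)/(x^{(k)}(z)W_k^*(o))$ and set $Y_{ik}=W_k^*(o)x^{(k)}(z)/(b_k\bar x_i(z))$. If $W_k^*(o)=0$, set $Y_{ik}=0$.
> 4. Draw $i$ uniformly from $\{1,\dots,I\}$. **Return** the policy with weights $\bar x_i$ and the estimators (1).

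The variance guarantees assume an exact model, just as those of Liu, Chen and Zhang (2025a) assume exact $\hat q$. Unbiasedness does not. Suppose every initial and transition probability in the model is within a factor $e^{\pm\zeta}$ of the truth. Then trajectory probabilities change by at most $e^{\pm(T+1)\zeta}$, and so does $\mathbb V(G)=\min_m\mathbb E(G-m)^2$ for every scheme. Algorithm 1 therefore stays within a factor $(1+\epsilon)e^{2(T+1)\zeta}$ of the true optimum.

## 6 Comparison with Baselines

We compare the methods analytically on one family of instances. Fix $K,T\ge2$ and $0<\theta<1$. The states are $\pm1$ and the actions are $0,\dots,K$. The state stays at $+1$ until the last transition, which draws a uniform sign and pays it as the reward. The only other reward is $\sqrt{60/(1-\theta^2)}$, paid for action $1$ at time $0$.

Before the last step, target $k$ takes action $1$ with probability $(1+(-1)^k\theta)/2$. At the last step it takes action $k$ with probability $K^{-1/2}$. Otherwise it takes action $0$. Every target has $\sigma_k^2=16$.

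**Theorem 5 (Separation).** *With $n$ episodes in total, $n$ times the largest of the $K$ variances obeys the following bounds. The three middle rows hold for all unbiased per-episode estimators.*

| Data collection | Bound |
|---|---|
| On-policy Monte Carlo | $\ge16K$ |
| A separate optimal behavior policy for each target | $\ge K$ |
| Any shared Markov policy, including $\hat\mu$ | $\ge(1+2\theta^2)^{(T-1)/2}$ |
| Any random choice of one target per episode | $\ge\sqrt K$ |
| Algorithm 1 with $b_k=\sigma_k^2$ | $\le8(1+\epsilon)$ |

Here $n$ episodes of Algorithm 1 beat $n$ on-policy episodes for every target. For large $K$ and $T$, none of the other rows does.

## 7 Conclusion

The quantity $\gamma$ in (6) gives the number of shared episodes needed for unbiased per-episode evaluation of any set of policies. It replaces the sufficient condition (2), and Algorithm 1 attains it to any desired accuracy. The algorithm needs a tabular model, and the exponent of $T$ in its running time grows doubly logarithmically with $K/\epsilon$. We leave open whether that exponent can be made constant.

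## A Proofs

### A.1 Proof of Lemma 1

For nonnegative $y_i$ and a distribution $\mu$, Cauchy–Schwarz gives $\sum_iy_i/\mu_i\ge(\sum_i\sqrt{y_i})^2$, with equality for $\mu_i\propto\sqrt{y_i}$. This proves the first claim. Its equality case proves the third, by induction from the leaves. For the second, $\mathcal B$ is monotone, so the same induction gives $W\ge\mathcal BW\ge\mathcal BW^*=W^*$. ∎

### A.2 Proof of Lemma 2

Put $U_k=\sqrt{\lambda_kW_k^*}$ and $\overline W=(\sum_kU_k)^2$ at all nodes. At a decision node, $U_k(u)=\sum_{u'}U_k(u')$, so $\mathcal B\overline W(u)=\overline W(u)$. At a sum node, Minkowski's inequality gives
$$
\sqrt{\mathcal B\overline W(u)}=\Big(\sum_{u'}\Big(\sum_kU_k(u')\Big)^2\Big)^{1/2}\le\sum_k\Big(\sum_{u'}U_k(u')^2\Big)^{1/2}=\sum_kU_k(u).
$$
On leaves $\overline W\ge c$, so resetting the leaf values to $c$ preserves these inequalities.

Finally, $\overline W\le K\sum_k\lambda_kW_k^*\le KW^*$. The first step is Cauchy–Schwarz. The second holds because the minimum of a sum is at least the sum of the minima. ∎

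### A.3 Proof of Lemma 3

Let $W$ be the certificate, and define
$$
\psi(y,w)=\frac{2\sqrt{\kappa yw}-w}{2\sqrt\kappa-1}.
$$
Then $\psi(y,y)=y$ and $\psi(y,\kappa y)=\phi(\kappa)y$. The function $\psi(y,\cdot)$ is nondecreasing on $[0,\kappa y]$. Cauchy–Schwarz also gives $\sum_i\psi(y_i,w_i)\le\psi(\sum_iy_i,\sum_iw_i)$.

We prove by induction from the leaves that
$$
W^\mu(u)\le\psi(W^*(u),W(u)). \tag{7}
$$
At a leaf, both sides equal $c$. By Lemma 1, $W^*\le W\le\kappa W^*$, so $W$ and $W^*$ vanish together. Where they vanish, the subtree has no cost and contributes zero to every sum below.

At a sum node, the induction hypothesis gives
$$
W^\mu(u)\le\sum_{u'}\psi(W^*(u'),W(u'))\le\psi(W^*(u),\mathcal BW(u)).
$$
At a decision node, put $Z=\sum_{u'}\sqrt{W(u')}$, so that $Z^2=\mathcal BW(u)$. Then
$$
\begin{aligned}
W^\mu(u)&\le\sum_{u'}\frac{Z}{\sqrt{W(u')}}\,\psi(W^*(u'),W(u'))\\
&=\frac{2\sqrt\kappa\,Z\sum_{u'}\sqrt{W^*(u')}-Z^2}{2\sqrt\kappa-1}
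=\psi(W^*(u),\mathcal BW(u)).
\end{aligned}
$$
In both cases $\mathcal BW(u)\le W(u)\le\kappa W^*(u)$, so monotonicity yields (7). It also yields $W^\mu\le\phi(\kappa)W^*$. Lemma 1 supplies $\mathcal BW^\mu\le W^\mu$, so $W^\mu$ is a certificate.

The bounds on $\phi$ follow from $2\sqrt\kappa-1\ge\sqrt\kappa$, from $\phi(\kappa)=1+(\sqrt\kappa-1)^2/(2\sqrt\kappa-1)$, and from $\sqrt\kappa-1\le(\kappa-1)/2$.

For sharpness, fix $0<\delta<1$ and take a chain of decision nodes $u_0,\dots,u_{L-1}$ ending in a leaf of cost $(1-\delta)^{2L}$. Attach to each $u_t$ another leaf of cost $\delta^2(1-\delta)^{2t}$. Then $W^*(u_t)=(1-\delta)^{2t}$, and setting $W=\kappa W^*$ on internal nodes gives a $\kappa$-certificate. For $t<L-1$, its greedy allocation chooses the attached leaf with probability $\delta'=\delta/(\delta+\sqrt\kappa(1-\delta))$. Hence
$$
\frac{W^\mu(u_0)}{W^*(u_0)}\ge\frac{\delta^2}{\delta'}\sum_{t=0}^{L-2}\Big(\frac{(1-\delta)^2}{1-\delta'}\Big)^t.
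$$
The right side tends to $\phi(\kappa)$ as $L\to\infty$ and then $\delta\to0$. ∎

### A.4 Proof of Lemma 4

**Evaluating a greedy allocation.** Let $W$ be a $\kappa$-certificate with greedy allocation $\mu$. Start a walk at a node with $W>0$. From an internal node $u$, move to the child $u'$ with probability
$$
\frac{W(u')}{\mu(u'|u)\,W(u)}. \tag{8}
$$
These probabilities sum to $\mathcal BW(u)/W(u)\le1$. With the remaining probability, the walk fails. It succeeds on reaching a leaf. The product of (8) along a path telescopes, so the success probability from $u$ is
$$
f(u)=W^\mu(u)/W(u)\ge W^*(u)/W(u)\ge1/\kappa.
$$

Let $\hat f(u)$ be the success frequency in $N$ independent walks. For $0<\delta\le1$, the multiplicative Chernoff bound with relative error $\delta/2$ shows that
$$
e^{-\delta}f(u)\le\hat f(u)\le e^\delta f(u) \tag{9}
$$
fails with probability at most $2\exp(-N\delta^2/(12\kappa))$.

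**Obtaining a new certificate.** Put $\ell(u)=L-\operatorname{depth}(u)$. Set $W'=c$ on leaves and $W'=0$ wherever $W=0$. At the other nodes, set
$$
W'(u)=e^{(2\ell(u)-1)\delta}\,W(u)\hat f(u).
$$
Suppose (9) holds at all these nodes. Then $W'(u)\le e^{2\ell(u)\delta}W^\mu(u)$ everywhere, and $W'(u)\ge e^{2(\ell(u)-1)\delta}W^\mu(u)$ at internal nodes. At an internal node, $\mathcal B$ is monotone and homogeneous, so Lemma 1 gives
$$
\mathcal BW'(u)\le e^{2(\ell(u)-1)\delta}\,\mathcal BW^\mu(u)\le e^{2(\ell(u)-1)\delta}\,W^\mu(u)\le W'(u).
$$
By Lemma 3, $W'$ is an $e^{2L\delta}\phi(\kappa)$-certificate.

**Iterating.** Let $m\ge0$ be the least integer with $\kappa_0:=2^{2^m}\ge K$, so that $\kappa_0\le2K^2$. Define
$$
\kappa_{j+1}=\begin{cases}\sqrt{\kappa_j}&\kappa_j\ge4,\\ 1+(\kappa_j-1)^2/2&\kappa_j\le2,\end{cases}
\qquad
\delta_j=\frac{\min\{1,\kappa_j-1\}^2}{12L}.
$$
Thus $\kappa_m=2$ and $\kappa_{m+i}=1+2^{1-2^i}$. The first $d$ with $\kappa_d\le1+\xi$ satisfies $d=O(\log\log(K/\xi))$.

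We check that $e^{2L\delta_j}\phi(\kappa_j)\le\kappa_{j+1}$. If $\kappa_j\ge4$, then $\phi(\kappa_j)\le\frac23\sqrt{\kappa_j}$ and $e^{1/6}<3/2$. If $\kappa_j=1+y\le2$, then
$$
e^{y^2/6}(1+y^2/4)\le(1+y^2/5)(1+y^2/4)\le1+y^2/2.
$$

Let $W_0$ be the given certificate and $\beta=\xi^2/(K+1)$. Construct $W_{j+1}$ from $W_j$ as above, with independent coins for each level and node, and with
$$
N_j=\big\lceil12\kappa_j\delta_j^{-2}\ln(2^{L+1}d/\beta)\big\rceil.
$$
There are fewer than $2^L$ internal nodes. Given any $W_j$ that is a $\kappa_j$-certificate, $W_{j+1}$ is therefore a $\kappa_{j+1}$-certificate except with probability $\beta/d$. Output the greedy allocation for $W_d$. By Lemma 3, it has the required value with probability at least $1-\beta$.

If an earlier level is faulty and the probabilities (8) sum to more than one, declare that the walk fails. The construction is then defined for all outcomes of the coins.

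**Cost.** Compute $W_j(u)$ only when it is first requested, and store it. This has the same law as drawing all coins in advance. One value of $W_{j+1}$ needs at most $3LN_j$ values of $W_j$, and
$$
3LN_j=O\big(L^4\log(K/\xi)\,\kappa_j\min\{1,\kappa_j-1\}^{-4}\big).
$$
We have $\prod_{j<m}\kappa_j\le\kappa_0^2$. Minimality of $d$ gives $2^{2^{d-m-1}}<2/\xi$, so
$$
\prod_{j=m}^{d-1}\kappa_j(\kappa_j-1)^{-4}\le2^{4\cdot2^{d-m}}\le(2/\xi)^8.
$$
Also $(C\log(K/\xi))^d=(K/\xi)^{O(1)}$ for any constant $C$. Multiplying over the levels gives $(K/\xi)^{O(1)}L^{4d}$ evaluations. Storage and lookup add a factor polynomial in $L$ and $d$. ∎

### A.5 Proof of Theorem 1

Fix $k$ and omit it from the notation.

**The estimator (1).** In any environment, coverage and a change of measure give
$$
\mathbb E_\mu G^{\rm DR}=\mathbb E_\pi\Big[v_0(S_0)+\sum_t\Delta_t\Big]
=\mathbb E_\pi\sum_tR_{t+1}+\sum_t\mathbb E_\pi[v_t(S_t)-q_t(S_t,A_t)].
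$$
The last sum vanishes because $v_t=\sum_a\pi_tq_t$. In the given MDP, $\mathbb E[\Delta_t\mid H_t,A_t]=0$. The terms of (1) are therefore uncorrelated, and their variances sum to (3).

**The lower bound.** Let $\tau$ be the complete trajectory. Its probability is $P(\tau)x(\tau)$, where $x$ is the weight function averaged over the coins. The conditional law of the coins given $\tau$ does not depend on the environment. Replacing $G$ by $\mathbb E[G\mid\tau]$ thus preserves unbiasedness and does not increase variance, so we may assume $G=G(\tau)$.

Write $R(\tau)$ for the return and $D(\tau)=x(\tau)G(\tau)-\Pi(\tau)R(\tau)$. Unbiasedness says that, for all laws $p'_0,\dots,p'_T$,
$$
\sum_\tau D(\tau)\,p'_0(s_0)\prod_{i=0}^{T-1}p'_{i+1}(s_{i+1}|s_i,a_i)=0. \tag{10}
$$
For a history $h$ at time $t$, let $R(h)$ be its accumulated reward. Let $m(h)$ be the mean of $G$ when $h$ is continued in the given MDP. Define
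$$
F(h)=\sum_{\tau\text{ extending }h}D(\tau)\prod_{i\ge t}p_{i+1}(s_{i+1}|s_i,a_i)
=x(h)m(h)-\Pi(h)\big(R(h)+v_t(s_t)\big).
$$
Taking $p'_0$ to be a point mass and keeping the other laws gives $m(s_0)=v_0(s_0)$.

We claim that $F(h,a,s')$ does not depend on $s'$. This is trivial if $|\mathcal S|=1$. Otherwise fix $h=(s_0,a_0,\dots,s_t)$, an action $a$, and states $s',s''$. Choose states $\bar s_i\ne s_i$, and write $e_s$ for the point mass at $s$.

The left side of (10) is linear in each law separately. So (10) remains true when laws are replaced by differences of laws. Make these substitutions:

- Replace $p'_0$ by $e_{s_0}-e_{\bar s_0}$.
- For $i<t$, give $p'_{i+1}$ the row $e_{s_{i+1}}-e_{\bar s_{i+1}}$ at $(s_i,a_i)$ and zero rows elsewhere.
- Give $p'_{t+1}$ the row $e_{s'}-e_{s''}$ at $(s_t,a)$ and zero rows elsewhere.
- Keep the given laws at later times.

Every term passing through $\bar s_i$ at time $i$ is annihilated by the next factor. What remains is $F(h,a,s')-F(h,a,s'')=0$, which proves the claim.

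Consequently, if $x(h,a)>0$,
$$
\mathbb V\big(m(h,a,S_{t+1})\mid h,a\big)=\frac{\Pi(h,a)^2}{x(h,a)^2}\,\nu_t(s_t,a). \tag{11}
$$
If $x(h,a)=0$, the claim gives $\Pi(h,a)^2\nu_t(s_t,a)=0$, so that pair contributes nothing to (3).

Now reveal $S_0,A_0,S_1,\dots,S_T$ in order. The variance of $G$ is the sum of the variances of the resulting martingale increments. Discard the increments at actions. By $m(s_0)=v_0(s_0)$ and (11), the rest sum to (3).

**PDIS with $\hat\mu$.** Theorem 1 of Liu, Chen and Zhang (2025a) states that the PDIS return from any $(t,s)$ has mean $v_t(s)$. This gives $m(s_0)=v_0(s_0)$ and (11) directly. The policy $\hat\mu$ omits an action only if $\pi_t\hat q_t=0$ there. Then either the target never takes that action or its subsequent return is almost surely zero. In both cases all leaf costs below the action vanish, and the same martingale argument applies. ∎

### A.6 Proof of Theorem 2

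By (3), $\sum_k\lambda_kV_k(\mu)$ is the tree objective for the cost $\sum_k\lambda_kc_k$. Lemma 1 gives its minimum and a minimizer.

By (4), the square root of the certificate in Lemma 2 at $(h,a)$ equals $\sqrt{P(h)}$ times the right side of (5). Thus $\mu^0$ is greedy for that certificate wherever $P(h)>0$. Subtrees with $P(h)=0$ have no cost. Lemma 3 with $\kappa=K$ gives the bound. ∎

### A.7 Proof of Theorem 3

Since $x_\mu\ge(n_k/n)\Pi_k$, the policy covers the targets, and (3) gives $V_k(\mu)\le(n/n_k)V_k(\pi^{(k)})$. Applying the lower bound of Theorem 1 to on-policy evaluation of target $k$ alone gives $V_k(\pi^{(k)})\le\sigma_k^2$. Averaging $n$ independent episodes divides the variance by $n$. ∎

### A.8 Proof of Theorem 4

Write $\gamma=\gamma(b)$, and regard $V_k$ as a function of the weights $x$.

**Lower bound.** Let $\lambda$ attain (6). Theorems 1 and 2 give
$$
\max_k\frac{\mathbb V(G_k)}{b_k}\ge\sum_k\lambda_k\mathbb V(G_k)\ge\sum_k\lambda_kV_k(x_\mu)\ge\gamma.
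$$

**Variance of Algorithm 1.** Taking $\lambda$ supported on one coordinate in (6) shows that $g\le\gamma$. If $g=0$, all costs vanish and the uniform policy has zero variance. Assume $g>0$.

The distribution of the leaf $z$ in step 3 is that of the walk (8) for $W_k^*$, which never fails. Condition on the earlier rounds and on the whole function $x_i$. Then $Y_{ik}$ has mean $V_k(\bar x_i)/b_k$. Also $0\le Y_{ik}\le M$, because $\bar x_i\ge\xi x^{(k)}/(K+1)$.

The vector $\lambda$ of round $i$ is feasible in (6). On the success event of Lemma 4, the inequality $\bar x_i\ge(1-\xi)x_i$ therefore gives
$$
\sum_kw_{ik}\frac{V_k(\bar x_i)}{b_k}\le\frac{1+\xi}{1-\xi}\,\gamma.
$$
The failure event adds at most $M\xi^2/(K+1)=\xi g$ in expectation. Hence
$$
\mathbb E\sum_kw_{ik}Y_{ik}\le\Big(\frac{1+\xi}{1-\xi}+\xi\Big)\gamma. \tag{12}
$$

Let $\Phi_i=\sum_k\prod_{j\le i}(1+\xi Y_{jk}/M)$. Then $\Phi_0=K$ and $\Phi_i=\Phi_{i-1}(1+\xi\sum_kw_{ik}Y_{ik}/M)$. For $0\le y\le\xi$ we have $(1-\xi)y\le\ln(1+y)\le y$. Thus, for every $k$,
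$$
\frac{\xi(1-\xi)}{M}\sum_iY_{ik}\le\ln\Phi_I\le\ln K+\frac\xi M\sum_i\sum_lw_{il}Y_{il}.
$$
Take expectations, and use (12) and $M\ln K/(\xi I)\le\xi\gamma$. This yields
$$
\frac1I\sum_i\frac{\mathbb EV_k(\bar x_i)}{b_k}\le\frac1{1-\xi}\Big(\frac{1+\xi}{1-\xi}+2\xi\Big)\gamma\le(1+6\xi)\gamma, \tag{13}
$$
where the last inequality holds for $\xi\le1/9$.

Every $\bar x_i$ covers the targets because it contains the uniform policy. By Theorem 1, the output is unbiased conditionally on all the design coins. Its variance divided by $b_k$ is therefore the left side of (13), and $6\xi=\epsilon$. Conditional unbiasedness also shows that averaging $n$ episodes divides this variance by $n$, even when they share the design coins.

**Running time.** Expanding nodes into balanced binary trees preserves the possible weights, and the optimal values, at the original nodes. The new depth is $L=O(T\log(2|\mathcal S||\mathcal A|))$.

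Formula (4) gives $W_k^*$ at pairs $(h,a)$. Its value at any other node follows from polynomially many such values and leaf costs. So the certificate of Lemma 2 can be evaluated in polynomial time.

Preprocessing evaluates weights along $IK$ paths. An episode evaluates them along one path and at the children of its nodes, and samples using the ratios $\bar x_i(u')/\bar x_i(u)$. Lemma 4 bounds both costs by
$$
\operatorname{poly}(|\mathcal S|,|\mathcal A|,T,K,1/\epsilon)\,L^{O(\log\log(K/\epsilon))}.
$$
With $N=2|\mathcal S||\mathcal A|K/\epsilon$, the logarithmic factor in $L$ contributes $\exp(O((\log\log N)^2))=N^{O(1)}$. This is the stated bound. ∎

### A.9 Proof of Theorem 5

The first reward has variance $15$, and the last is an independent sign, so $\sigma_k^2=16$. Only the last transition is random, and it has $\nu=1$. Therefore (3) becomes
$$
V_k(\mu)=\sum_{\mathbf a}\Pi_k(\mathbf a)^2/x_\mu(\mathbf a)\ge1,
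$$
where $\mathbf a$ ranges over action sequences. If targets use separate episodes, some target receives at most $n/K$ of them. This proves the first two rows.

For a Markov policy, $V_k=\prod_t\sum_a\pi_t^{(k)}(a)^2/\mu_t(a)$. By Cauchy–Schwarz, each factor is at least $1+\|\pi_t^{(k)}-\mu_t\|_1^2$. For $t<T-1$, we have $\|\pi_t^{(1)}-\pi_t^{(2)}\|_1=2\theta$. The two squared distances to $\mu_t$ thus sum to at least $2\theta^2$. Hence $V_1V_2\ge(1+2\theta^2)^{T-1}$, which proves the third row.

If $x_\mu=\sum_k\alpha_k\Pi_k$, some $\alpha_k$ is at most $1/K$. Only target $k$ generates sequences ending in action $k$. These sequences contribute $K^{-1/2}/\alpha_k\ge\sqrt K$ to $V_k$, which proves the fourth row.

Finally, draw the first $T-1$ actions from the equal mixture of their laws under targets $1$ and $2$. At the last step, take action $0$ with probability $1/2$ and every other action with probability $1/(2K)$. For every $k$,
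$$
V_k\le2\big(2(1-K^{-1/2})^2+2K\cdot K^{-1}\big)\le8.
$$
Theorem 2 and (6) give $\gamma\le1/2$ for $b_k=16$, and Theorem 4 gives the last row. ∎
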